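# The arc-based projection of the ordering model for physically realizable symbol maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cano, de Souza, de Rezende and Yunes proved that their arc model for stacking drawings of opaque disks is the projection of a model with ordering variables. They asked whether this remains true for physically realizable drawings, where transitivity is imposed only on disks with a common face. We determine the projection for both types of drawings. It is described by inequalities associated with certain closed walks, and these can be separated in polynomial time. The earlier theorem is a special case. Its literal extension is false: we give a counterexample with 23 congruent disks, and we show that the projected relaxation can require coefficient ratios of $2^{\Omega(n)}$ for $n$ congruent disks. We also prove that it is NP-complete to decide whether some physically realizable drawing shows a given set of arcs. Hence, unless P = NP, no polytope with a polynomial-time membership test has exactly these sets as its integer points.

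**Keywords:** Integer linear programming; Projection; Symbol maps; Computational geometry

## 1. Introduction

A proportional symbol map displays measurements taken at several sites by drawing, at each site, a disk whose area reflects the measured value. Nearby disks overlap, and a reader judges each disk by the part of its boundary that stays uncovered. The choice of which disks lie on top can be modeled by integer programs with or without explicit ordering variables. This paper studies what happens when those variables are eliminated.

### 1.1. Problem description

The boundaries of a set $S$ of $n$ disks cut one another into a set $R$ of *arcs* and divide the plane into *faces*. An arc $r$ has length $\ell_r$, lies on the boundary of a disk $d_r$, and is interior to a set $S_r$ of disks. The set of disks containing a face $f$ is $S_f$.

A *stacking drawing* is given by one total order $\succ$ on $S$. A *physically realizable drawing* is given by total orders on the sets $S_f$ that agree on common pairs. In both cases, $r$ is visible when $d_r\succ j$ for all $j\in S_r$. The *Max-Total* objective is the total length of the visible arcs.

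We call $T\subseteq R$ *realizable* if all its arcs are visible in some physically realizable drawing, and we write $\chi^T$ for its incidence vector.

### 1.2. Related work

Cabello et al. [2] introduced both types of drawings and showed that optimizing over the physically realizable ones is NP-hard. Kunigami et al. [3,4] developed the Graph Orientation Model (GOM), which has arc variables and ordering variables.

Cano et al. [1] proposed the Arc Model (AM), which has only arc variables and cycle inequalities. Their main result [1, Theorem 3] says that, for stacking drawings, the relaxation and the integer hull of AM are the projections of those of GOM. For physically realizable drawings they left open both the projection statement and the complexity of their separation routine.

Cycle and triangle relaxations of ordinary linear ordering were compared earlier in [5,6], and separating cycle inequalities by shortest paths goes back to [7]. Our separation routine applies Knuth's generalization of Dijkstra's algorithm [8].

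Two known NP-complete problems resemble realizability: lifting an immersed surface into space [9], and completing an orientation of an arbitrary graph without cyclic triangles [10]. Neither result concerns the visible arcs of round disks. Our gadgets imitate the AND and OR vertices of constraint logic [11].

### 1.3. Our contribution

We define a Walk Model (WM) in the arc variables and prove the following.

- For both types of drawings, the relaxation and the integer hull of WM are the projections of those of GOM (Theorem 3). This contains the theorem of [1].
- For physically realizable drawings, AM is not the projection of GOM (Theorem 5). The projected relaxation can require exponentially large coefficient ratios (Theorem 7). Both results hold for congruent disks.
- Realizability is NP-complete, even for congruent disks and arc sets that are feasible for WM (Theorem 8).
- For physically realizable drawings of disks with different radii, the Max-Total optimum of AM can exceed that of GOM, and the latter can exceed the true optimum (Theorem 9).
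- The inequalities of WM can be separated in polynomial time (Theorem 10). The proof also bounds the number of iterations of the routine in [1].

Section 2 states the models and Section 3 compares their polyhedra. Section 4 treats integer solutions, Section 5 treats separation, and Section 6 concludes.

## 2. Integer linear programming models

The suffixes -SD and -PRD indicate the type of drawing. A statement without a suffix applies to both.

For stacking drawings, every set of disks is called *coupled*. For physically realizable drawings, a set is *coupled* if it lies in some $S_f$, that is, if the interiors of its disks have a common point.

### 2.1. Ordering models

GOM has binary variables $x_r$ for $r\in R$ and $w_{ij}$ for distinct $i,j\in S$, subject to

$$x_r\le w_{d_rj}\qquad (r\in R,\ j\in S_r),\tag{1}$$

$$w_{ij}+w_{ji}\le 1\qquad (i\ne j),\tag{2}$$

$$w_{ij}+w_{jk}-w_{ik}\le 1\qquad (i,j,k\text{ distinct and coupled}).\tag{3}$$

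The physically realizable version, due to [3], is not written out in [1]. All our claims about GOM-PRD refer to system (1)–(3).

We also consider the *Total Order Model* (TOM), in which (2) is an equation. An integer solution of TOM-PRD gives a tournament that is transitive on every $S_f$. Thus $\chi^T$ extends to an integer solution of TOM-PRD exactly when $T$ is realizable.

### 2.2. Cycle inequalities

The directed multigraph $G_O$ has vertex set $S$ and, for each $r\in R$ and $j\in S_r$, an edge from $d_r$ to $j$ labeled $r$. Its subgraph with labels in $T$ is $G_O[T]$. A directed cycle $C$ with label set $R_C$ gives the inequality

$$\sum_{r\in R_C}x_r\le |C|-1.\tag{4}$$

AM-SD imposes (4) for every cycle. The *face-transitive closure* of $C$ is its smallest supergraph that is transitive on each $S_f$. AM-PRD imposes (4) when this closure has a cycle inside some $S_f$.

### 2.3. Walk inequalities

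A walk in $G_O$ from $i$ to $k\neq i$ is *reducible* if one of the following holds.

1. It is a single edge.
2. It is a reducible walk from $i$ to $j$ followed by a reducible walk from $j$ to $k$, where $i,j,k$ are distinct and coupled.

A *conflict* is a reducible walk from $i$ to $j$ followed by one from $j$ to $i$. It may repeat vertices and edges. Let $m_W(r)$ count the steps of a walk $W$ that have label $r$. The model WM has binary variables $x_r$ and the constraints

$$\sum_{r\in R}m_W(r)\,x_r\le |W|-1\qquad\text{for every conflict }W.\tag{5}$$

## 3. Polyhedral study

For a model $M$, let $\widetilde P_M$ be its relaxation, with all variables in $[0,1]$, and let $P_M$ be its integer hull. With $y=1-w$, constraints (2) and (3) read

$$y_{ij}+y_{ji}\ge1,\qquad y_{ik}\le y_{ij}+y_{jk}.\tag{6}$$

### 3.1. Relationship between WM and GOM

Two propositions prepare the main theorem. The first plays the role of [1, Proposition 1], but uses only the coupled triples.

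**Proposition 1.** *If $(w,x)\in\widetilde P_{\rm GOM}$, then $(w',x)\in\widetilde P_{\rm TOM}$ for some $w'\ge w$.*

**Proof.** If $w_{ij}>1/2$, put $w'_{ij}=w_{ij}$ and $w'_{ji}=1-w_{ij}$. If both values of a pair are at most $1/2$, set both to $1/2$. By (2), $w'$ is well defined and $w'\ge w$, so (1) still holds.

Since (2) is now tight, (3) is equivalent to $w'_{ij}+w'_{jk}+w'_{ki}\le2$. This is clear if two of the terms are at most $1/2$. Otherwise, by cyclic symmetry, assume $w'_{ij},w'_{jk}>1/2$. These two values were not changed, so

$$w'_{ij}+w'_{jk}-1\le w_{ik}\le w'_{ik}=1-w'_{ki}.\qquad\square$$

Given $x\in[0,1]^R$, the *cost* of a walk $W$ is $\sum_r m_W(r)(1-x_r)$. Let $\delta_{ij}$ be the least cost of a reducible walk from $i$ to $j$, or $\infty$ if there is none. The minimum is attained, because only finitely many costs lie below any bound. System (5) says precisely that

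$$\delta_{ij}+\delta_{ji}\ge1\qquad(i\ne j).\tag{7}$$

**Proposition 2.** *A vector $x\in[0,1]^R$ extends to a point $(w,x)\in\widetilde P_{\rm GOM}$ if and only if (7) holds. If $x$ is integral, then $w$ can be chosen integral.*

**Proof.** Let $(w,x)\in\widetilde P_{\rm GOM}$. Every reducible walk from $i$ to $k$ costs at least $y_{ik}$. This follows from (1) for a single edge, and from (6) by induction for longer walks. Hence $\delta\ge y$, and (6) gives (7).

Conversely, assume (7) and put $y_{ij}=\min\{1,\delta_{ij}\}$. Single edges are reducible, which gives (1). Concatenation gives $\delta_{ik}\le\delta_{ij}+\delta_{jk}$ for distinct coupled $i,j,k$. Truncation at 1 preserves these inequalities and (7), so (6) holds. If $x$ is integral, then all costs are integers and $y$ is binary. □

**Theorem 3.** *For every set of disks and both types of drawings,*

$$\widetilde P_{\rm WM}=\operatorname{Proj}_x(\widetilde P_{\rm GOM})=\operatorname{Proj}_x(\widetilde P_{\rm TOM})\qquad\text{and}\qquad P_{\rm WM}=\operatorname{Proj}_x(P_{\rm GOM}).$$

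**Proof.** The first equality is Proposition 2. The second follows from Proposition 1 and $\widetilde P_{\rm TOM}\subseteq\widetilde P_{\rm GOM}$. By Proposition 2, the integer points of WM are the projections of the integer points of GOM. Taking convex hulls gives the last equality. □

No geometry was used, so the theorem holds for any family of coupled triples.

**Corollary 4** ([1, Theorem 3]). *The relaxation and the integer hull of AM-SD are the projections of those of GOM-SD.*

**Proof.** When all sets are coupled, every simple path is reducible, so every cycle is a conflict. Conversely, a conflict decomposes into one or more cycles, and each costs at least 1 under (4). Thus $\widetilde P_{\text{AM-SD}}=\widetilde P_{\text{WM-SD}}$. □

### 3.2. Relationship between AM-PRD and GOM-PRD

In the rest of Section 3, drawings are physically realizable, all disks have radius $3/4$, and disks are named by their centers. A *cell* is a unit square of the integer grid. We use two facts about disks with integer centers.

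- They are coupled exactly when their centers are corners of one cell. Indeed, overlapping disks have centers at distance less than $3/2$, and the center of a cell is at distance $\sqrt2/2<3/4$ from its corners.
- If $|p-q|=1$, then $p+\frac34(q-p)$ is on the boundary of $p$, inside $q$, and outside every other disk with an integer center. We denote the arc through this point by $r(p,q)$.

If $a,b,c,d$ are disks at the four corners of a cell, then (6) gives

$$y_{ab}+y_{bc}+y_{cd}+y_{da}\ge y_{ac}+y_{ca}\ge1.\tag{8}$$

**Theorem 5.** *There are 23 congruent disks for which an integer point of AM-PRD lies outside $\operatorname{Proj}_x(\widetilde P_{\text{GOM-PRD}})$. Hence both assertions of Corollary 4 fail for physically realizable drawings.*

**Proof.** Take the centers $\{-2,\dots,2\}^2\setminus\{(0,0),(2,2)\}$. Let $C_1$ run clockwise around $[-1,1]^2$, and let $C_2$ run counterclockwise around $[-2,2]^2\setminus(1,2]^2$, both in unit steps. They have 8 and 16 steps and meet only at $(1,1)$. Let $T$ consist of the arcs $r(p,q)$ for these 24 steps $(p,q)$. The only cycles of $G_O[T]$ are $C_1$ and $C_2$.

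The corners of any cell include at most three vertices of $C_t$, and these are consecutive on $C_t$. Join each vertex of $C_t$ to its next two successors. The resulting digraph is transitive and acyclic on every $S_f$, and it contains the face-transitive closure of $C_t$. So AM-PRD has no inequality for $C_1$ or $C_2$, and $\chi^T$ is feasible for it.

Suppose $\chi^T$ lies in the projection. By Theorem 3, it extends to a point of $\widetilde P_{\text{TOM-PRD}}$. Add (8), taken counterclockwise, over the eleven cells between $C_1$ and $C_2$. The 24 steps of the two cycles contribute 0 by (1). Each of the ten sides shared by two of these cells contributes $y_{pq}+y_{qp}=1$. We obtain $10\ge11$, a contradiction. □

### 3.3. Size of the coefficients

The next construction is used here and in Section 4.

**Layouts.** A *layout* $H$ is a finite subgraph of the square grid on $(4\mathbb Z)^2$, with all degrees between 1 and 3. Some of its vertices are designated as *forks*. A fork must have three edges, pointing east, south and west.

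For each integer point $p$ lying on $H$, the cell $p+[0,1]^2$ is *active*. Place a disk at every corner of an active cell. For each fork $o$, add a *twin* disk at $o+(1/4,0)$.

Every inactive cell $(a,b)+[0,1]^2$ has a corner without a disk. To find it, keep each of $a,b$ that is divisible by 4. In each other coordinate, take an endpoint congruent to 2 or 3 modulo 4. For the resulting corner $q$, the square $q-[0,1]^2$ misses $H$.

We divide the active cells into *pieces*. The three active cells around a fork form one *fork piece*, and every other active cell is an *ordinary piece*. A side shared by two pieces is a *port*. Pieces are joined by ports exactly as they follow one another along $H$, and no port joins two fork pieces. A side of exactly one active cell is a *rail*, and we direct it counterclockwise around that cell.

**Forks.** Translate a fork to $o=(0,0)$, call its twin $u$, and name the surrounding disks

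$$p_1=(1,0),\ p_2=(1,1),\ p_3=(0,1),\ p_4=(-1,1),\ p_5=(-1,0),\ p_6=(0,-1),\ p_7=(1,-1).$$

The twin meets no disk other than $o,p_1,\dots,p_7$, and its interior contains $(1/2,\pm1/2)$. The rails of the fork piece are $(p_2,p_3)$, $(p_3,p_4)$, $(p_5,o)$, $(o,p_6)$ and $(p_7,p_1)$. Its east, west and south ports, read counterclockwise, are $(p_1,p_2)$, $(p_4,p_5)$ and $(p_6,p_7)$.

Let $T_H$ contain $r(p,q)$ for every rail $(p,q)$, together with three more arcs at each fork:

| Point on the arc $r$ | $d_r$ | $S_r$ |
|---|---|---|
| $(3/4,\,0)$ | $o$ | $\{p_1,u\}$ |
| $(16/52,\,37/52)$ | $p_2$ | $\{p_3,u\}$ |
| $(1/4,\,-3/4)$ | $u$ | $\{p_6\}$ |

The entries follow by computing distances. In the second row, after scaling by 52, the squared radius is 1521. The squared distances to $p_2,p_3,u,o,p_1$ are $1521,481,1378,1625,2665$.

The only rail arc inside $u$ is $r(p_5,o)$. Therefore the relations imposed by $T_H$ are $p\succ q$ for each rail $(p,q)$ and, at each fork,

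$$p_5\succ u,\qquad o\succ p_1,\qquad o\succ u,\qquad p_2\succ u,\qquad u\succ p_6.\tag{9}$$

**Sharings.** Call $x\in[0,1]^R$ *admissible* if it vanishes outside $T_H$, equals 1 on the five rail arcs and three extra arcs of each fork, and equals 1 on at least one rail arc of each ordinary piece. In particular, $\chi^{T_H}$ is admissible.

A *sharing* for $x$ splits one unit at each port into nonnegative shares for its two pieces, subject to two conditions.

- **(S1)** For each ordinary piece, its shares and the values $1-x_{r(p,q)}$ of its rails sum to at least 1.
- **(S2)** For each fork piece, its east, west and south shares satisfy $z_E+z_W\ge1$ and $z_E+z_S\ge1$.

**Proposition 6.** *An admissible $x$ lies in $\widetilde P_{\text{WM-PRD}}$ if and only if it has a sharing. The set $T_H$ is realizable if and only if $\chi^{T_H}$ has an integral sharing.*

**Proof.** By Theorem 3, it suffices to pass between sharings and points $(w,x)\in\widetilde P_{\text{TOM-PRD}}$ in a way that preserves integrality when $x$ is integral.

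*Necessity.* Give each piece the share $y_{pq}$ of a port $(p,q)$ read counterclockwise around it. The two shares of a port sum to 1, and (S1) follows from (1) and (8).

At a fork, $y$ vanishes on the rails and on the pairs in (9). Each inequality below involves disks containing the center of one cell, and so follows from (6):

$$\begin{aligned}
y_{op_3}&\le y_{op_1}+y_{p_1p_2}+y_{p_2p_3}=z_E, & y_{p_3o}&\le y_{p_3p_4}+y_{p_4p_5}+y_{p_5o}=z_W,\\
y_{p_1u}&\le y_{p_1p_2}+y_{p_2u}=z_E, & y_{up_1}&\le y_{up_6}+y_{p_6p_7}+y_{p_7p_1}=z_S.
\end{aligned}$$

Adding the two inequalities in each row gives (S2).

*Sufficiency.* By passing any surplus to the adjacent ordinary pieces, we may assume $z_W=z_S=1-z_E$ at every fork.

Prescribe $w_{pq}=x_{r(p,q)}$ on rails. On a port $(p,q)$ read counterclockwise around a piece with share $z$, prescribe $w_{pq}=1-z$. On any other side that joins two disks and is not incident to a fork, prescribe a binary value. Always put $w_{qp}=1-w_{pq}$.

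A *group* is either the set of nine disks of a fork, or the set of disks at the corners of a cell that has no fork as a corner. Every coupled set lies in a group. Two groups share at most one pair of disks, and such a pair is a side with a prescribed value. For each group we construct a random total order in which $p\succ q$ has the prescribed probability $w_{pq}$.

- *A fork.* Use the following orders with probabilities $z_E$ and $1-z_E$, respectively:
 $$p_2\succ p_3\succ p_4\succ p_5\succ o\succ u\succ p_6\succ p_7\succ p_1,$$
 $$p_5\succ o\succ p_7\succ p_1\succ p_2\succ p_3\succ p_4\succ u\succ p_6.$$
 Both respect the rails and (9). Their east, west and south shares are $(1,0,0)$ and $(0,1,1)$.
- *An ordinary piece.* Its four counterclockwise values sum to at most 3 by (S1), and to at least 1 by admissibility. The polytope $\{t\in[0,1]^4:1\le\sum t_i\le3\}$ has binary vertices. Each vertex orients the four sides acyclically, and so extends to a total order.
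- *An inactive cell.* A corner is missing, so the sides that join two disks form a forest. Orient them independently with the prescribed probabilities and extend to a total order.

For a pair $i,j$ in a group, let $w_{ij}$ be the probability of $i\succ j$. This is well defined because the groups agree on common pairs. Orient all remaining pairs arbitrarily. Then (1) holds and (2) is tight. Constraint (3) holds because each coupled triple lies in a group. For integral data, all the orders can be chosen deterministically. □

**Theorem 7.** *For every $k\ge1$ there are $O(k)$ congruent disks and two arcs $r,s$ with the following property. Every finite system of linear inequalities in $x$ that defines $\operatorname{Proj}_x(\widetilde P_{\text{GOM-PRD}})$ contains an inequality whose coefficients of $x_r$ and $x_s$ are nonzero and have ratio $2^k$.*

**Proof.** Let $H$ contain the segment from $(0,0)$ to $(-8k-4,0)$. For $t=1,\dots,k$, make $(4-8t,0)$ a fork and add the detour

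$$(4-8t,0)\to(4-8t,-4)\to(-8t,-4)\to(-8t,0).$$

Let $r$ and $s$ be rail arcs of the cells at the east and west ends, respectively. For $\lambda,\mu\in[0,1]$, modify $\chi^{T_H}$ by setting $x_r=1-\lambda$ and $x_s=1-\mu$. This vector is admissible.

Direct the segment westward and the detours as shown. Define the *value* of a port as the share of the piece that it enters. Conditions (S1) and (S2) then say the following.

- The first value is at most $\lambda$.
- At an intermediate ordinary piece, the outgoing value is at most the sum of the incoming values.
- At a fork, each outgoing value is at most the incoming value.
- The last value is at least $1-\mu$.

Values lie in $[0,1]$, and each detour allows exactly one doubling. So the largest last value permitted by the first three conditions is $\min\{1,2^k\lambda\}$.

By Proposition 6 and Theorem 3, the projection meets our two-dimensional affine subspace in the polygon

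$$\{(\lambda,\mu)\in[0,1]^2:\ 2^k\lambda+\mu\ge1\}.$$

This polygon has an edge on the line $2^k\lambda+\mu=1$. Some inequality of any defining system must therefore restrict to a positive multiple of $2^k\lambda+\mu\ge1$. □

In particular, no other choice of cycles in (4) describes the projected relaxation for all instances.

## 4. Integer solutions

A set $T$ is visible in some stacking drawing exactly when $G_O[T]$ is acyclic. The corresponding question for physically realizable drawings is hard. In the next theorem, disks have rational data and each arc is specified by a rational point in its relative interior.

**Theorem 8.** *Deciding whether $T\subseteq R$ is realizable is NP-complete. This holds even for congruent disks and sets $T$ such that $\chi^T$ extends to an integer solution of GOM-PRD.*

**Proof.** An integer solution of TOM-PRD is a certificate that can be checked in polynomial time.

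For hardness we use a result of Dahlhaus et al. [12]. Satisfiability is NP-complete for formulas with a planar incidence graph, two or three literals per clause, and three occurrences per variable, where one literal occurs once and the other twice.

A planar graph of maximum degree at most 4 has a planar orthogonal grid drawing of polynomial area, computable in polynomial time [13]. Draw the incidence graph in this way and refine the grid by a constant factor. Within a box of constant size around each variable, bend its edges so that the edge of the literal occurring once leaves eastward. The other two leave southward and westward, in the cyclic order of the embedding. Scale by 4 and declare the variables to be forks. This gives a layout $H$ of polynomial size, and we take $T=T_H$.

Every ordinary piece has at least two ports, so setting all shares to $1/2$ gives a sharing. By Propositions 6 and 2, $\chi^T$ extends to an integer solution of GOM-PRD.

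It remains to show that an integral sharing exists exactly when the formula is satisfiable. Say that a piece *owns* a port if its share is 1.

Given a satisfying assignment, consider an edge of the incidence graph. If its literal is true, give each port along it to the piece nearer the clause. Otherwise give each port to the piece nearer the variable. Every ordinary piece then owns a port, and every fork piece owns either its east port or both other ports.

Conversely, given an integral sharing, make the literal that occurs twice true exactly when $z_E=1$. By (S2), a port that the fork piece does not own belongs to a true literal. Each clause cell owns some port. The next cell along that edge must then own its other port, and so on up to the fork piece, which does not own the last port. Thus each clause contains a true literal. □

Consequently, unless P = NP, the realizable sets cannot always be the integer points of a polytope whose membership problem is solvable in polynomial time from the disks. This includes projections of linear programs that can be constructed in polynomial time.

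Theorem 5 gives an arc set that is feasible for AM-PRD but not for GOM-PRD. Any unsatisfiable formula in the last proof gives one that is feasible for GOM-PRD but not for TOM-PRD. Both differences can affect the optimum under the true arc lengths.

**Theorem 9.** *Allow disks of different radii. There is an instance on which the Max-Total integer optimum of AM-PRD exceeds that of GOM-PRD. There is also an instance on which the Max-Total integer optimum of GOM-PRD exceeds the visible length of every physically realizable drawing.*

**Proof.** Let $(A,B)$ be (AM-PRD, GOM-PRD) or (GOM-PRD, TOM-PRD). Take $S$ and $T$ such that $T$ is selected by an integer solution of $A$ but by none of $B$. Put $L=\sum_{r\in T}\ell_r$ and $\varepsilon=\min_{r\in T}\ell_r$.

Add finitely many pairwise disjoint small disks, called *masks*. Each is centered on an arc $r\notin T$ and meets the old circles only in the relative interior of $r$. Place them almost contiguously, so that the uncovered parts of the arcs outside $T$ have total length less than $\varepsilon$.

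As its radius $\rho$ tends to 0, a mask covers a part of $r$ of length $(2+o(1))\rho$. Its own arc inside $d_r$ has length $(\pi+o(1))\rho$. Choose the masks small enough that the second length is the larger one. Let $K$ be their total circumference. The arcs of $T$, their sets $S_r$, and the coupled subsets of $S$ are unchanged.

*The optimum of $A$ is at least $K+L$.* Select $T$ and all mask arcs. No edge with a selected label enters a mask, so no new cycle is selected. This settles AM-PRD. For GOM-PRD, extend the old solution by $w_{tj}=1$ for every mask $t$ and $j\in S$, and set the other new ordering variables to 0. Constraints (1)–(3) hold.

*The optimum of $B$ is less than $K+L$.* By (1) and (2), an integer solution cannot select both the inner arc of a mask and the arc that the mask covers. So mask arcs and covered arcs together contribute at most $K$. The ordering variables restrict to a solution of $B$ on $S$, so some arc of $T$ is not selected. Hence $T$ contributes at most $L-\varepsilon$. All remaining arcs contribute less than $\varepsilon$. □

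## 5. Separation routines

Conflicts may be exponentially long, but a cheapest one can be found without listing its steps. We assume that the coupled triples have been tabulated, which takes $O(n^3)$ geometric tests.

**Theorem 10.** *For both types of drawings and rational $x\in[0,1]^R$, one can find a violated inequality (5), or verify that none exists, with $O(n^3+|E(G_O)|)$ arithmetic operations on numbers of polynomial size.*

**Proof.** We compute $\delta$ by Knuth's method [8]. Give each ordered pair a weight equal to the least cost of an edge joining it, or $\infty$ if there is none. Repeatedly *fix* an unfixed pair of smallest weight. As soon as $(i,j)$ and $(j,k)$ are both fixed, with $i,j,k$ distinct and coupled, compare the sum of their weights with the weight of $(i,k)$. If $(i,k)$ is unfixed and the sum is smaller, it becomes the new weight.

Every finite weight is the cost of a reducible walk, so the weights never drop below $\delta$. Suppose that, for the first time, a pair is about to be fixed with a weight $\theta$ larger than its $\delta$-value. Among the reducible walks of cost less than $\theta$ whose pair of ends is unfixed, take one with the fewest steps.

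This walk is not a single edge, since $\theta$ is the smallest unfixed weight. Hence it consists of two shorter reducible walks of cost less than $\theta$. Their pairs of ends are already fixed, with correct weights. The corresponding update gave an unfixed pair a weight below $\theta$, a contradiction.

Each fixed pair causes $O(n)$ updates. If we maintain the smallest unfixed weight in each row of the weight matrix, selecting a pair also takes $O(n)$ operations. We then test (7).

To recover a violated inequality, record for each pair the edge, or the two earlier pairs, that produced its weight. Give multiplicity 1 to the violating pairs $(i,j)$ and $(j,i)$, and propagate multiplicities in the reverse order of fixing. This yields all the $m_W(r)$ with $O(n^2)$ additions. The walk of the $t$-th fixed pair has at most $2^{t-1}$ steps, so all numbers have polynomial size. □

The routine of [1, Section 5] repeatedly updates weights by shortest paths within each maximal set $S_f$. Its weights never fall below $\delta$, because $\delta$ satisfies the triangle inequality on each $S_f$. By induction, after $t$ sweeps over these sets, the first $t$ pairs in the fixing order have weight $\delta$. The weights therefore stabilize after at most $n(n-1)$ sweeps, which settles the question raised there. It also shows that the routine detects all violated conflicts, including those that are not cycles.

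## 6. Conclusion

The projection theorem of [1] extends to physically realizable drawings once cycles are replaced by conflicts. The resulting relaxation may need exponentially large coefficients, but it can be separated in polynomial time.

For these drawings, neither AM nor system (1)–(3) is an exact integer formulation in general. Imposing equality in (2) restores exactness without changing the linear programming bound. Our counterexamples are constructed, and we do not claim that any published benchmark value is wrong. It remains open to characterize the arrangements on which cycles suffice, and those on which every integer point of WM-PRD is realizable.
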